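# Efficient Estimation in Time-varying Nonparametric Regression without Stability of the Error Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression with a time-varying regression function $g$, a locally stationary regressor and tvAR($p$) errors. The refined estimator analysed by Li and Li (2020) has variance factor $\sigma^2$, and their theorem requires the autoregressive roots to stay away from the unit circle. We construct an estimator with the same bias and variance factor $1/[\mathcal I\{1+\sum_k\phi_k(u)^2\}]$, where $\mathcal I$ is the Fisher information of the unknown innovation density, and we show that this factor is optimal. Stability is replaced by two conditions: the errors are of size $M=o(T^{\beta-1/3})$, where $\beta$ is the smoothness of the coefficients, and 1 is not a root at the time of interest. For $\beta>1$ we show that neither condition can be relaxed, and that the minimax rate for errors of size $T^\mu$ is $T^{-\min\{1/3,(\beta-\mu)_+\}}$. When 1 is a root, the limit theorem still holds for $g$ minus its average over the regressor.

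## 1 Introduction

Errors in a time series regression are usually persistent, and this persistence can be used to sharpen the estimate of the regression function. For the stationary model $Y_t=g(X_t)+e_t$, Xiao, Linton, Carroll and Mammen (2003) showed that prewhitening replaces the error variance by the innovation variance. Su and Ullah (2006) and Liu, Chen and Yao (2010) obtained related results.

Linton and Mammen (2008) went further. After whitening, $g$ appears at every lag of the filter, and using all of these lags divides the variance by the sum of the squared filter coefficients; see also Geller and Neumann (2018). Linton and Mammen also treated an error with a unit root, for a filter that is constant in time. For independent data, Linton and Xiao (2007) replaced the error variance by the inverse Fisher information. Young, Shah and Samworth (2026) give a recent development of this idea.

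Models that change over time are commonly studied through local stationarity (Dahlhaus, 1996; Vogt, 2012), which keeps the autoregressive roots away from the unit circle. This restriction is also made in the recent work of Matsuoka and Torrent (2026) on trends with tvAR(1) errors. Andrews and Li (2024) let a time-varying coefficient reach one, but their target is the coefficient itself.

We consider the model
$$
Y_t=g(t/T,X_t)+e_t,\qquad e_t-\sum_{k=1}^p\phi_k(t/T)e_{t-k}=\epsilon_t,\qquad t=1,\dots,T,\tag{1.1}
$$
with a scalar regressor, and write
$$
\Phi(v,z)=1-\sum_{k=1}^p\phi_k(v)z^k,\qquad \kappa(v)=1+\sum_{k=1}^p\phi_k(v)^2 .
$$
Li and Li (2020) analysed a three-step procedure of Li and You for (1.1). Their main theorem states that, for uniformly stable errors, the refined local linear estimator at $(u,x)$ is asymptotically normal with covariance $\sigma^2\boldsymbol\Sigma/f(u,x)$. Here $f$ is the local design density and $\boldsymbol\Sigma$ depends only on the kernel. We improve this theorem in three respects.

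1. **Stability is not needed.** The roots may move along the unit circle or cross it. It suffices that the errors near time $u$ have root mean square $M=o(T^{\beta-1/3})$ and that $\Phi(u,1)\ne0$. For twice continuously differentiable coefficients this allows $M=o(T^{5/3})$, whereas stability gives $M=O(1)$.

2. **The covariance is reduced to $\boldsymbol\Sigma/\{\mathcal I\kappa(u)f(u,x)\}$, with the same bias** (Theorem 3.2). The reduction is strict unless the innovations are Gaussian and every $\phi_k(u)$ vanishes. No further reduction is possible, even if the coefficients and the innovation density are known (Theorem 3.3).

3. **The new conditions are sharp** (Theorem 3.4). Beyond the threshold $T^{\beta-1/3}$ the minimax rate deteriorates, and we determine it exactly.

The closest earlier results are those of Linton and Mammen, from which the factor $\kappa$ comes, and of Linton and Xiao, from which the factor $\mathcal I$ comes. To our knowledge, the threshold, the minimax rate and efficiency up to the threshold are new.

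The main difficulty is that prewhitening multiplies the estimation error of $\phi_k$ by $e_{t-k}$, which may be polynomially large. We do not try to estimate $\phi_k$ accurately. We show that a high power of a crudely estimated filter removes the large part of the error, up to a remainder of order $MT^{-\beta}$. We then apply this extra differencing only in narrow frequency bands, where it costs nothing asymptotically.

Section 2 defines the estimators and Section 3 contains the results and proofs. Section 4 gives examples, and Section 5 concludes.

## 2 Notations and estimation procedure

Fix $(u,x)\in(0,1)^2$, a kernel $K$ and a bandwidth $h$. Let $B$ be the backshift operator, $\mu_2=\int y^2K(y)dy$, $\nu_j=\int y^jK(y)^2dy$ and
$$
\boldsymbol\Sigma=\operatorname{diag}\big(\nu_0^2,\ \nu_0\nu_2/\mu_2^2,\ \nu_0\nu_2/\mu_2^2\big).
$$
For a symmetric kernel this is the matrix of Li and Li (2020). The local linear approximation of a function $m$ is
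$$
\mathcal K(m)=\iint(1,\ \tau/\mu_2,\ y/\mu_2)^\top K(\tau)K(y)\,m(u+h\tau,x+hy)\,d\tau\,dy .
$$
For a fixed twice continuously differentiable $g$, Taylor's formula at $(u,x)$ gives
$$
\mathcal K(g)=\begin{pmatrix}g\\ h\,\partial_ug\\ h\,\partial_xg\end{pmatrix}+\frac{\mu_2h^2}{2}\begin{pmatrix}\partial_u^2g+\partial_x^2g\\0\\0\end{pmatrix}+o(h^2).\tag{2.1}
$$
This is the centring in their theorem. We also put $g_0(v,y)=g(v,y)-\int_0^1g(v,y')dy'$.

The procedure uses the smoothness index $\beta$, a constant $\gamma\in(0,1/2]$, a fixed integer $R\ge4\beta/\gamma$, and an integer $L=L_T$ with $1\le L\le\log T$.

*Step 1. The estimator of the error structure.* Let $t_0=\lfloor T(u-2h)\rfloor$, $N=\lfloor T^\gamma\rfloor$ and $I_0=\{t_0-N+1,\dots,t_0\}$. Divide $[0,1]$ into $\lceil N^{1/3}\rceil$ equal intervals $\mathcal B_i$. Let $\mathbf v_t$ have the entries
$$
\{(t_0-t)/N\}^jY_{t-k}\quad(0\le j<\beta,\ 1\le k\le p),\qquad 1\{X_{t-k}\in\mathcal B_i\}\quad(0\le k\le p,\ \text{all }i).
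$$
Compute the ridge estimator
$$
\hat{\boldsymbol\varpi}=\mathbf V^{-1}\sum_{t\in I_0}\mathbf v_tY_t,\qquad \mathbf V=\mathbf I+\sum_{t\in I_0}\mathbf v_t\mathbf v_t^\top,
$$
and its residuals $\hat\epsilon_t$. Let $\hat\phi_k$ be the coefficient of $Y_{t-k}$ with $j=0$, and put $\hat a(z)=1-\sum_k\hat\phi_kz^k$. Define the Laurent polynomials
$$
\Gamma(z)=\frac{\hat a(z)\hat a(1/z)}{S},\qquad \chi(z)=\big[1-\{1-\Gamma(z)\}^L\big]^R,\qquad F(z)=\hat a(z)\chi(z)=\sum_{|j|\le\ell}F_jz^j,
$$
where $S=(1+\sum_k|\hat\phi_k|)^2$ and $\ell=p(RL+1)$. The expression in square brackets is the filter of Landweber (1951). For large $L$, $F$ is close to $\hat a$ on the unit circle, yet it is divisible by $\hat a^{R+1}$.

*Step 2. The preliminary estimator of $g(\cdot,\cdot)$.* Put
$$
n=Th,\qquad \tau_t=(t/T-u)/h,\qquad I=\{t:|\tau_t|\le1\},\qquad J_1=\lceil\log T\rceil,\qquad J_2=\lceil h^{-1}\log T\rceil .
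$$
Let $\boldsymbol\pi(\tau)$ be an $L^2[-1,1]$-orthonormal basis of the continuous linear splines with $J_1$ equal pieces, extended continuously by constants outside $[-1,1]$. Let $\mathbf b(y)$ be an $L^2[0,1]$-orthonormal basis of the continuous linear splines with $J_2$ equal pieces and integral zero. Set
$$
\mathbf s(\tau,y)=\boldsymbol\pi(\tau)\otimes\mathbf b(y),\qquad \mathbf s_t=\mathbf s(\tau_t,X_t),\qquad\boldsymbol\pi_t=\boldsymbol\pi(\tau_t),\qquad \mathbf z_t=\begin{pmatrix}F(B)\mathbf s_t\\ \boldsymbol\pi_t\end{pmatrix},
$$
and compute
$$
\hat{\mathbf G}=\frac1n\sum_{t\in I}\mathbf z_t\mathbf z_t^\top,\qquad \hat{\boldsymbol\theta}=\begin{pmatrix}\hat{\boldsymbol\xi}\\ \hat{\boldsymbol\zeta}\end{pmatrix}=\hat{\mathbf G}^{-1}\frac1n\sum_{t\in I}\mathbf z_t\,F(B)Y_t .
$$
Identifying $\tau$ with the time $u+h\tau$, the preliminary estimators are
$$
\hat{\mathbf g}_0=\mathcal K(\hat{\boldsymbol\xi}^\top\mathbf s),\qquad \hat{\mathbf g}=\hat{\mathbf g}_0+\mathcal K(\hat{\boldsymbol\zeta}^\top\boldsymbol\pi)/F(1).\tag{2.2}
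$$

*Step 3. The refined estimator of $g(\cdot,\cdot)$.* We make a one-step correction in the manner of Bickel (1982), and estimate the score with the criterion of Cox (1985). Put $H=\log L$. Let $\Psi$ be the set of differentiable $\psi$ with $|\psi|\le H$, $|\psi'|\le H$ and $\psi'$ Lipschitz with constant $H$. This set is compact under locally uniform convergence of $(\psi,\psi')$. Let $\hat\psi$ be a measurable minimizer over $\Psi$ of
$$
\sum_{t\in I_0}\{\psi(\hat\epsilon_t)^2-2\psi'(\hat\epsilon_t)\},
$$
and put $\hat{\mathcal I}=N^{-1}\sum_{t\in I_0}\hat\psi'(\hat\epsilon_t)$.

Divide $I$ into consecutive blocks with lengths between $\sqrt T$ and $3\sqrt T$. Let $\hat\eta_t=F(B)Y_t-\mathbf z_t^\top\hat{\boldsymbol\theta}$, and let $\bar\psi_t$ be the average of $\hat\psi(\hat\eta_s)$ over the block containing $t$. Put
$$
\hat{\boldsymbol\theta}^*=\hat{\boldsymbol\theta}+\hat{\mathcal I}^{-1}\hat{\mathbf G}^{-1}\frac1n\sum_{t\in I}\mathbf z_t\{\hat\psi(\hat\eta_t)-\bar\psi_t\}.
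$$
The refined estimators $\hat{\mathbf g}_0^*$ and $\hat{\mathbf g}^*$ are given by (2.2), with $\hat{\boldsymbol\xi}$ replaced by the first block of $\hat{\boldsymbol\theta}^*$ and $\hat{\boldsymbol\zeta}$ unchanged. An estimator is set to zero if an inverse that it requires does not exist.

## 3 Main results

We use the following conditions.

**(C1)** $X_t\in[0,1]$. For each $v$ there is a strictly stationary process $X_t(v)\in[0,1]$ with $|X_t-X_t(v)|\le(|t/T-v|+1/T)U_t(v)$, where $EU_t(v)^{1/2}$ is uniformly bounded. The density $f(v,y)$ of $X_t(v)$ is Lipschitz and bounded away from zero on $[0,1]^2$.

**(C2)** $\{X_t\}$ is $\alpha$-mixing, uniformly in $T$, with $\sum_j\alpha(j)^{1/2}<\infty$. The pairs $(X_s,X_t)$, $s\neq t$, have uniformly bounded densities.

**(C3)** $g$ and its partial derivatives up to order two are continuous and bounded by a constant $A$.

**(C4)** $K$ is symmetric, Lipschitz and supported in $[-1,1]$, with $\int K=1$ and $\mu_2\ne0$. Also $h\asymp T^{-1/6}$.

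**(C5)** The $\epsilon_t$ are i.i.d. with a fixed law of mean zero and variance $\sigma^2\in(0,\infty)$. The regressors, the innovations and the initial vector $(e_0,\dots,e_{1-p})$ are mutually independent.

**(C6)** For some $\beta\ge1$, each $\phi_k$ has derivatives up to order $\lceil\beta\rceil-1$. The function and these derivatives are bounded by $A$, and the last of them is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$.

**(C7)** $Ee_t^2\le M^2$ whenever $|t/T-u|\le3h$, where $1\le M=M_T=O(T^{\beta-(\beta+1/3)\gamma})$.

**(C8)** $\epsilon_t$ has an absolutely continuous density $q$, with score $\psi_0=-q'/q$ and $\mathcal I=\int\psi_0^2q<\infty$.

**(C9)** $L\to\infty$ and $L^{R+3}M=o(T^{\beta-1/3})$.

The functions $g$ and $\phi_k$ and the law of the initial vector may depend on $T$. Our limit statements are therefore uniform over the models that satisfy the conditions with given constants.

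**Remark 3.1.** If $M=o(T^{\beta-1/3})$, then (C7) and (C9) hold with $\gamma=1/(3\beta+1)$ and $L$ increasing slowly enough. If $M\le T^\mu$ with $\mu<\beta-1/3$, one may take $L=\lfloor\log T\rfloor$, and $M$ need not be known. Since $\phi_p$ may vanish, only an upper bound on the order is needed.

**Remark 3.2.** We do not need the stability, error mixing or fourth moment conditions of Li and Li (2020). Nor do we need their pilot bandwidth conditions $h=o(T^{-1/5})$ and $T^{-2/5}h^{-2}\log T\to0$, which cannot both hold as printed.

We do assume bounded pair densities, and we read their lower bound on $f$ as compact support. The independence in (C5) is stronger than the conditional mean restrictions they state, although their variance calculation factorizes moments of regressors and errors. Condition (C8) is needed only for the factor $\mathcal I$. Without it, Theorem 3.1 gives the variance factor $\sigma^2/\kappa(u)$.

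Below, $c$ and $C$ are positive constants, $T$ is large, and $\tilde O$ denotes a bound up to a power of $\log T$. Let $\mathcal F_t$ be generated by all the regressors, the initial vector and $\epsilon_1,\dots,\epsilon_t$. Put $\mathcal G=\mathcal F_{t_0}$, and write $E_{\mathcal G}$ for conditional expectation given $\mathcal G$. Then $F$, $\mathbf z_t$, $\hat{\mathbf G}$, $\hat\psi$ and $\hat{\mathcal I}$ are $\mathcal G$-measurable. The innovations with index within $\ell$ of $I$ are independent of $\mathcal G$.

### 3.1 Asymptotic results on the estimated error structure

The first lemma combines the recursion of Lai and Wei (1982) with a small-ball argument of the type used by Simchowitz et al. (2018).

**Lemma 3.1.** Assume (C1)–(C7) and put $\delta=T^{-\gamma/4}$. The event
$$
\mathcal E=\Big\{\max_k\sup_{|v-u|\le3h}|\hat\phi_k-\phi_k(v)|\le\delta\Big\}
$$
has probability tending to one. If also (C8) holds and $L\to\infty$, then $\int(\hat\psi-\psi_0)^2q\to0$, $\int\hat\psi'q\to\mathcal I$ and $\hat{\mathcal I}\to\mathcal I$ in probability.

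*Proof.* By (1.1),
$$
Y_t=\sum_k\phi_k(t/T)Y_{t-k}+g(t/T,X_t)-\sum_k\phi_k(t/T)\,g((t-k)/T,X_{t-k})+\epsilon_t .
$$
In the first sum, replace $\phi_k$ by its Taylor polynomial at $t_0/T$. In the terms containing $g$, replace each rescaled time by $t_0/T$ and each regressor by the midpoint of its interval $\mathcal B_i$. For $t\in I_0$ this gives $Y_t=\mathbf v_t^\top\boldsymbol\varpi+\epsilon_t+\rho_t$, where $|\boldsymbol\varpi|^2\le CN^{1/3}$ and, by (C7),
$$
(E\rho_t^2)^{1/2}\le C\{M(N/T)^\beta+N/T+N^{-1/3}\}\le CN^{-1/3}.
$$

Let $\mathbf V_t=\mathbf I+\sum_s\mathbf v_s\mathbf v_s^\top$ and $\mathbf m_t=\sum_s\mathbf v_s\epsilon_s$, with sums over $s\in I_0$, $s\le t$. The vector $\mathbf v_t$ is $\mathcal F_{t-1}$-measurable and $\mathbf V_t^{-1}\le\mathbf V_{t-1}^{-1}$. Hence
$$
E\,\mathbf m_t^\top\mathbf V_t^{-1}\mathbf m_t\le E\,\mathbf m_{t-1}^\top\mathbf V_{t-1}^{-1}\mathbf m_{t-1}+\sigma^2E\,\mathbf v_t^\top\mathbf V_t^{-1}\mathbf v_t .
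$$
Moreover $\mathbf v_t^\top\mathbf V_t^{-1}\mathbf v_t\le\log(\det\mathbf V_t/\det\mathbf V_{t-1})$. The dimension is $O(N^{1/3})$ and $E\operatorname{tr}\mathbf V\le T^C$, so Jensen's inequality gives $E\,\mathbf m_{t_0}^\top\mathbf V^{-1}\mathbf m_{t_0}\le CN^{1/3}\log T$. Since $\mathbf V(\hat{\boldsymbol\varpi}-\boldsymbol\varpi)=\mathbf m_{t_0}+\sum_t\mathbf v_t\rho_t-\boldsymbol\varpi$, we obtain
$$
(\hat{\boldsymbol\varpi}-\boldsymbol\varpi)^\top\mathbf V(\hat{\boldsymbol\varpi}-\boldsymbol\varpi)\le3\Big(\mathbf m_{t_0}^\top\mathbf V^{-1}\mathbf m_{t_0}+\sum_t\rho_t^2+|\boldsymbol\varpi|^2\Big)=O_p(N^{1/3}\log T).\tag{3.1}
$$

For a coefficient vector $\mathbf y$, let $\mathbf y'$ be the part that multiplies the lagged responses. We claim that, with probability tending to one,
$$
\mathbf y^\top\mathbf V\mathbf y\ge cN|\mathbf y'|^2\quad\text{for all }\mathbf y.\tag{3.2}
$$
As $\mathbf V\ge\mathbf I$, it suffices to treat $|\mathbf y'|=1$ and $|\mathbf y|\le\sqrt N$. Fix such a $\mathbf y$. The coefficients of $(Y_{t-1},\dots,Y_{t-p})$ in $\mathbf y^\top\mathbf v_t$ form a vector polynomial $\mathbf p(t)$ in $(t_0-t)/N$, of bounded degree and with unit coefficient norm. Hence $|\mathbf p(t)|\ge c$ on a set of at least $cN$ times, which we may take to be spaced at least $p$ apart.

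Given $\mathcal F_{t-p-1}$, the variable $\mathbf y^\top\mathbf v_t$ is affine in $(\epsilon_{t-1},\dots,\epsilon_{t-p})$. Its slope is the image of $\mathbf p(t)$ under a triangular matrix with unit diagonal and bounded entries. At each chosen time, some slope coefficient therefore has modulus at least $c$. Since $\epsilon_t$ is nondegenerate, $\sup_yP(|\epsilon_t-y|\le c)\le1-c$ for small $c$. Conditioning on the other innovations gives $P(|\mathbf y^\top\mathbf v_t|\ge c\mid\mathcal F_{t-p-1})\ge c$. By Azuma's inequality,
$$
P\Big(\sum_t(\mathbf y^\top\mathbf v_t)^2<cN\Big)\le e^{-cN}.
$$
With probability tending to one, $\max_t|\mathbf v_t|\le T^{\beta+1}$. The vectors $\mathbf y$ under consideration have a $T^{-\beta-2}$-net with at most $\exp(CN^{1/3}\log T)$ points. A union bound proves (3.2).

By (3.1) and (3.2), $\hat\phi_k-\phi_k(t_0/T)=\tilde O_p(N^{-1/3})$. Since $h=o(\delta)$, it follows that $P(\mathcal E)\to1$.

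We turn to the score. By (3.1), $N^{-1}\sum_t|\hat\epsilon_t-\epsilon_t|=\tilde O_p(N^{-1/3})$. Uniformly over functions $\varphi$ that are bounded by one and 1-Lipschitz,
$$
N^{-1}\sum_{t\in I_0}\varphi(\epsilon_t)-E\varphi(\epsilon_1)=O_p(N^{-1/3}).
$$
To see this, truncate the argument at $\pm N^{1/6}$, which costs $O_p(N^{-1/3})$ by Chebyshev's inequality. Then integrate by parts, and use that the empirical distribution function has pointwise standard deviation at most $N^{-1/2}$.

For $\psi\in\Psi$, the functions $\psi'$ and $\psi^2-2\psi'$ are bounded and Lipschitz with constant $CH^2$. Their averages over the residuals thus differ from their integrals against $q$ by $o_p(1)$, uniformly on $\Psi$. Integration by parts gives
$$
\int\psi'q=\int\psi\psi_0q,\qquad \int(\psi^2-2\psi')q=\int(\psi-\psi_0)^2q-\mathcal I .
$$
Smooth compactly supported functions are dense in $L^2(q)$, and each of them eventually belongs to $\Psi$. The three limits follow. ∎

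From now on we work on $\mathcal E\in\mathcal G$. Write $\|F\|^2=\sum_jF_j^2$.

**Lemma 3.2.** Assume (C1)–(C7). Then $\sum_j|F_j|\le C$ and $\|F\|\ge c$. On the unit circle $z=e^{i\omega}$,
$$
|F|\ge c|\hat a|^{2R+1},\qquad |F-\hat a|\le CL^{-1/2},\qquad \int_{-\pi}^\pi(1-\chi)^2d\omega\le CL^{-1/(4p)},
$$
and $\{\omega:|F|\le s\}$ has measure at most $Cs^{1/\{p(2R+1)\}}$. In particular, $\|F\|^2-\kappa(u)\to0$ if $L\to\infty$.

*Proof.* On the circle $0\le\Gamma\le1$, so $\Gamma^R\le\chi\le1$ and $1-\chi\le Re^{-L\Gamma}$. This gives the two pointwise bounds.

Write $\hat a(z)=\prod_{j=1}^p(1-z_jz)$. If $|\hat a(z)|\le s$, then $|\bar z-z_j|\le s^{1/p}$ for some $j$. So $\{\omega:|\hat a|\le s\}$ has measure at most $Cs^{1/p}$. This gives the measure bound for $F$, and hence $\|F\|\ge c$. Splitting the circle at $|\hat a|=L^{-1/4}$ gives the bound on the integral.

Finally, $0\le\Gamma\,d\chi/d\Gamma\le RL\Gamma(1-\Gamma)^{L-1}\le R$. Therefore $|dF/d\omega|\le(1+2R)|d\hat a/d\omega|\le C$. Thus $\sum_j(1+j^2)F_j^2\le C$, and the Cauchy–Schwarz inequality bounds $\sum_j|F_j|$. ∎

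The next lemma replaces stability. Its proof is a division with remainder for difference operators, analogous to the symbolic calculus for differential operators.

**Lemma 3.3.** Assume (C1)–(C7). For $t\in I$,
$$
F(B)e_t=\eta_t+r_t',\qquad \eta_t=\sum_{|j|\le\ell}\chi_{t,j}\epsilon_{t-j},\qquad |r_t'|\le CL^RT^{-\beta}\sum_{|j|\le\ell}|e_{t-j}|,
$$
where the $\chi_{t,j}$ are $\mathcal G$-measurable. Moreover, for $s,t\in I$ and every 1-Lipschitz $\varphi$,
$$
E_{\mathcal G}(\eta_t-\epsilon_t)^2\le CL^{-1/(4p)},\qquad |E_{\mathcal G}\varphi(\eta_t)-E_{\mathcal G}\varphi(\eta_s)|\le CL^{R+1}|t-s|/T.\tag{3.3}
$$

*Proof.* Let $\Phi$ denote the operator $\Phi(t/T,B)$, so that $\Phi e_t=\epsilon_t$, and write $\hat a$ for $\hat a(B)$. Say that an operator $\sum_id_i(t)B^i$ of bounded order has *class $m$* if, for each fixed $j\ge0$,
$$
|(1-B)^jd_i(t)|\le C_j(\delta^{m+j}+T^{-\beta})
$$
for all $i$ and all $t$ within a bounded distance of the range $|t/T-u|\le2h$.

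By the discrete Leibniz rule, a product of operators of classes $m$ and $m'$ has class $m+m'$. The commutator of $B^k$ with $d(t)B^i$ is $\{d(t-k)-d(t)\}B^{k+i}$. Hence taking the commutator with $\hat a$ raises the class by one.

The operator $\Delta_1=\hat a-\Phi$ has class 1. Indeed, its coefficients are bounded by $\delta$. For $j\ge1$ their $j$th differences are $O(T^{-\min(j,\beta)})$ by (C6), and $T^{-j}\le\delta^{1+j}$.

Put $Q_1=1$ and
$$
Q_{m+1}=\hat aQ_m+\Delta_m,\qquad \Delta_{m+1}=\Delta_m\Delta_1+(\hat a\Delta_m-\Delta_m\hat a).
$$
By induction,
$$
\hat a^m=Q_m\Phi+\Delta_m,
$$
and $\Delta_m$ has order at most $pm$ and class $m$. Since $\delta^{R+1}\le T^{-\beta}$, the coefficients of $\Delta_{R+1}$ are $O(T^{-\beta})$. The coefficients of $Q_{R+1}-\hat a^R$ are $O(\delta)$. They are fixed polynomials in the $\hat\phi_k$ and finitely many values $\phi_k((t-i)/T)$, so they change by $O(1/T)$ when $t$ increases by one.

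Now $\chi=P\hat a^R$, where
$$
P(z)=\Big[S^{-1}\hat a(1/z)\sum_{i=0}^{L-1}\{1-\Gamma(z)\}^i\Big]^R .
$$
We have $|P|\le L^R$ on the unit circle, so the same bound holds for each coefficient of $P$. Therefore
$$
F(B)e_t=P(B)Q_{R+1}\epsilon_t+P(B)\Delta_{R+1}e_t
$$
is the required decomposition. If $\chi_j$ denotes the coefficients of $\chi$, then $|\chi_{t,j}-\chi_j|\le CL^R\delta$ and $|\chi_{t,j}-\chi_{s,j}|\le CL^R|t-s|/T$. These bounds, Lemma 3.2 and $L\le\log T$ give (3.3). ∎

### 3.2 Asymptotic results on the preliminary estimator

Fix $\boldsymbol\upsilon\in\mathbb R^3$ and put
$$
W(\tau,y)=(\upsilon_1+\upsilon_2\tau/\mu_2+\upsilon_3y/\mu_2)K(\tau)K(y),\qquad W_h(\tau,y)=h^{-1}W(\tau,(y-x)/h).
$$
Then $\iint W^2=\boldsymbol\upsilon^\top\boldsymbol\Sigma\boldsymbol\upsilon$. Let $\boldsymbol\lambda$ have first block $\iint W_h\mathbf s$ and second block zero, so that $\boldsymbol\upsilon^\top\hat{\mathbf g}_0=\boldsymbol\lambda^\top\hat{\boldsymbol\theta}$. Let $\widetilde W$ be the orthogonal projection of $W_h$ on the span of $\mathbf s$, and put $\widetilde W_t=\widetilde W(\tau_t,X_t)$.

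The projection on linear splines with $J$ equal pieces has a kernel bounded by $CJe^{-cJ|y-y'|}$ (Ciesielski, 1966). This follows from a Neumann series, because the Gram matrix of the hat functions is tridiagonal and the off-diagonal entries in each row sum to half the diagonal entry. Projection on the splines with integral zero also subtracts the integral. Since $K$ is Lipschitz, $J_1\to\infty$ and $hJ_2\to\infty$, we get
$$
|\widetilde W(\tau,y)|\le C(1+h^{-1}e^{-c|y-x|/h}),\qquad h|\boldsymbol\lambda|^2=h\iint\widetilde W^2\to\boldsymbol\upsilon^\top\boldsymbol\Sigma\boldsymbol\upsilon.\tag{3.4}
$$
By (C2), it follows that
$$
E|\widetilde W_t|\le C,\qquad E\widetilde W_t^2\le C/h,\qquad E|\widetilde W_s\widetilde W_t|\le C\quad(s\ne t).\tag{3.5}
$$
Put $D=J_1J_2=\tilde O(T^{1/6})$. The kernel bound also gives $|\mathbf s|^2\le CD$ and $|\mathbf z_t|^2\le CD$. Note that $n\asymp T^{5/6}$ and $nh\asymp T^{2/3}$.

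**Lemma 3.4.** Assume (C1)–(C7). With probability tending to one, the eigenvalues of $\hat{\mathbf G}$ lie in $[c,C]$. Moreover,
$$
\hat{\mathbf G}^{-1}\boldsymbol\lambda=\frac{\boldsymbol\lambda}{f(u,x)\|F\|^2}+\boldsymbol\lambda_1,\qquad|\boldsymbol\lambda_1|=O_p(1).\tag{3.6}
$$

*Proof.* (i) *Replacing averages by expectations.* Let $\mathbf u_t=(\mathbf s_t^\top,\boldsymbol\pi_t^\top)^\top$ and $\hat{\mathbf G}_{jk}=n^{-1}\sum_{t\in I}\mathbf u_{t-j}\mathbf u_{t-k}^\top$ for $|j|,|k|\le\ell$. By (C2), such an average of functions of $(X_{t-j},X_{t-k})$ bounded by $\Lambda$ has variance at most $C\Lambda^2\ell/n$. Summing over the entries and over $(j,k)$ gives
$$
E\max_{j,k}\|\hat{\mathbf G}_{jk}-E\hat{\mathbf G}_{jk}\|^2\le\frac{C\ell^3D^4}{n},\qquad E\max_{j,k}|(\hat{\mathbf G}_{jk}-E\hat{\mathbf G}_{jk})\boldsymbol\lambda|^2\le\frac{C\ell^3D^3}{nh}.
$$
Both bounds are $\tilde O(T^{-1/6})$.

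Let $\mathbf G$ be the expectation of $\hat{\mathbf G}$ computed with the $F_j$ treated as constants. Expectations in the rest of this proof are understood in the same way. Since $\sum_j|F_j|\le C$, both $\|\hat{\mathbf G}-\mathbf G\|$ and $|(\hat{\mathbf G}-\mathbf G)\boldsymbol\lambda|$ are $o_p(1)$.

Suppose that $\varphi(\tau,y)$ is bounded by $\Lambda$, with Lipschitz constants $C\Lambda J_1$ in $\tau$ and $C\Lambda J_2$ in $y$. By (C1) and the inequality $\min(1,a)\le\sqrt a$,
$$
E\varphi(\tau_t,X_t)=\int\varphi(\tau_t,y)f(t/T,y)\,dy+\tilde O(\Lambda T^{-5/12}).\tag{3.7}
$$
Sums $n^{-1}\sum_{t\in I}$ of such terms, shifted by at most $\ell$, may be replaced by integrals over $\tau\in[-1,1]$ with the same error. We apply this to products of two splines, with $\Lambda$ the product of their bounds.

(ii) *The eigenvalues.* For an arbitrary vector $\boldsymbol\theta$ with blocks $\boldsymbol\xi$ and $\boldsymbol\zeta$, put $m=\boldsymbol\xi^\top\mathbf s$ and $m_t=m(\tau_t,X_t)$. Then
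$$
\boldsymbol\theta^\top\mathbf G\boldsymbol\theta=n^{-1}\sum_{t\in I}E\{F(B)m_t+\boldsymbol\zeta^\top\boldsymbol\pi_t\}^2 .
$$
By (3.7) and Minkowski's inequality,
$$
\tfrac14|\boldsymbol\zeta|^2-C|\boldsymbol\xi|^2\le\boldsymbol\theta^\top\mathbf G\boldsymbol\theta\le C|\boldsymbol\theta|^2 .
$$
It therefore suffices to prove $\boldsymbol\theta^\top\mathbf G\boldsymbol\theta\ge c|\boldsymbol\xi|^2$.

For $s\ne t$, the form $\operatorname{Cov}\{\varphi_1(X_s),\varphi_2(X_t)\}$ is bounded both by $C\alpha(|s-t|)\|\varphi_1\|_\infty\|\varphi_2\|_\infty$ and by $C\|\varphi_1\|_1\|\varphi_2\|_1$. By Riesz–Thorin interpolation, it is bounded by $C\alpha(|s-t|)^{1/2}\|\varphi_1\|_2\|\varphi_2\|_2$. Hence
$$
\mathcal S(\omega):=n^{-1}E\Big|\sum_{t\in I}(m_t-Em_t)e^{it\omega}\Big|^2\le C|\boldsymbol\xi|^2\quad\text{for all }\omega .
$$
Since $\int m(\tau,y)dy=0$, we have $\int(m-a)^2f\,dy\ge c\int m^2dy$ for every constant $a$. So (3.7) gives
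$$
\frac1{2\pi}\int\mathcal S\,d\omega=n^{-1}\sum_{t\in I}\operatorname{Var}(m_t)\ge c|\boldsymbol\xi|^2 .
$$
Apply Parseval's identity to the sequence $(m_t-Em_t)1\{t\in I\}$ filtered by $F$. The truncation affects $O(\ell)$ terms, each of size at most $CD|\boldsymbol\xi|^2$. For every fixed $s>0$ we obtain
$$
\boldsymbol\theta^\top\mathbf G\boldsymbol\theta\ge\frac1{2\pi}\int|F|^2\mathcal S\,d\omega-o(|\boldsymbol\xi|^2)\ge s^2\big(c-C\operatorname{Leb}\{|F|\le s\}\big)|\boldsymbol\xi|^2-o(|\boldsymbol\xi|^2).
$$
By Lemma 3.2, a small fixed $s$ gives the required bound.

(iii) *Proof of (3.6).* Let $|\boldsymbol\theta|=1$. Then
$$
\boldsymbol\theta^\top\mathbf G\boldsymbol\lambda=\sum_{j,k}F_jF_k\,\frac1n\sum_{t\in I}E(m_{t-j}\widetilde W_{t-k})+\sum_kF_k\,\frac1n\sum_{t\in I}\boldsymbol\zeta^\top\boldsymbol\pi_t\,E\widetilde W_{t-k}.
$$
The second sum is $O(1)$ by (3.5). For $j\ne k$, (C2) and (3.4) give $|E(m_{t-j}\widetilde W_{t-k})|\le C\int|m(\tau_{t-j},y)|dy$. These terms also contribute $O(1)$.

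For $j=k$, apply (3.7) with $\Lambda=C\sqrt D/h=\tilde O(T^{1/4})$. The inner average equals $\iint m\widetilde Wf(u+h\tau,y)\,d\tau dy+o(1)$. By (3.4), $\iint\widetilde W^2(h+|y-x|)^2\le C$. So replacing the density by $f(u,x)$ changes the integral by $O(1)$. Finally, $\iint m\widetilde W=\boldsymbol\theta^\top\boldsymbol\lambda$.

All these bounds are uniform in $\boldsymbol\theta$. Hence $\big|\mathbf G\boldsymbol\lambda-f(u,x)\|F\|^2\boldsymbol\lambda\big|\le C$. Together with (i), (ii) and $\|F\|\ge c$, this proves (3.6). ∎

The bilinear spline interpolant of $g(u+h\tau,y)$ can be written as $\boldsymbol\xi_0^\top\mathbf s+\boldsymbol\zeta_0^\top\boldsymbol\pi$. Its two terms approximate $g_0$ and $g-g_0$ uniformly within $Ch^2/\log^2T$. Let $\boldsymbol\theta_0$ have blocks $\boldsymbol\xi_0$ and $F(1)\boldsymbol\zeta_0$. A shift of the time argument by at most $\ell/T$ changes $g$ and its interpolant by $O(\ell/T)$. Lemmas 3.2 and 3.3 therefore give, for $t\in I$,
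$$
F(B)Y_t=\mathbf z_t^\top\boldsymbol\theta_0+\eta_t+r_t,\qquad |r_t|\le\frac{Ch^2}{\log^2T}+CL^RT^{-\beta}\sum_{|j|\le\ell}|e_{t-j}|.\tag{3.8}
$$
Put $\varrho=h^2/\log^2T+L^{R+2}MT^{-\beta}$. Then $n^{-1}\sum_tr_t^2=O_p(\varrho^2)$. Here and in the rest of Sections 3.2 and 3.3, sums over $t$ run over $I$.

Define the weights $w_t=n^{-1}\mathbf z_t^\top\hat{\mathbf G}^{-1}\boldsymbol\lambda$. Let $\bar w_t$ be their average over the block containing $t$, and put $\tilde w_t=w_t-\bar w_t$ and $w_t^+=|w_t|+|\bar w_t|$.

**Lemma 3.5.** Under (C1)–(C7),
$$
nh\sum_tw_t^2=\frac{\boldsymbol\upsilon^\top\boldsymbol\Sigma\boldsymbol\upsilon}{f(u,x)\|F\|^2}+o_p(1),\qquad \sqrt{nh}\max_t|w_t|=o_p(1),\qquad\sum_t\bar w_t^2=O_p(n^{-1}),\tag{3.9}
$$
$$
\sum_tw_t^+=O_p(1),\qquad\sum_{|s-t|\le2\ell}w_s^+w_t^+=O_p\{(nh)^{-1}\},\qquad\sum_tw_t^+|r_t|=O_p(\varrho).\tag{3.10}
$$

*Proof.* We have $\sum_tw_t^2=n^{-1}\boldsymbol\lambda^\top\hat{\mathbf G}^{-1}\boldsymbol\lambda$ and $\max_t|w_t|=O_p(n^{-1}\sqrt{D/h})$. With (3.4) and (3.6), this gives the first two claims.

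By (3.6),
$$
|w_t|\le Cn^{-1}\sum_j|F_j||\widetilde W_{t-j}|+w_t',\qquad w_t'\ge0,\quad\sum_tw_t'^2=O_p(n^{-1}).\tag{3.11}
$$
By (3.5), the sum of $|\widetilde W_t|$ over a block enlarged by $\ell$ on each side has second moment at most $C(T+\sqrt T/h)\le CT$. Block averaging does not increase the sum of squares of $w'_t$. Hence $\sum_t\bar w_t^2=O_p(n^{-1})$. It follows that a bound of the form (3.11) holds for $w_t^+$ as well.

The first claim of (3.10) now follows from (3.5) and the Cauchy–Schwarz inequality.

For the second claim, the first term of (3.11) contributes at most $Cn^{-2}\sum|\widetilde W_s\widetilde W_t|$, summed over $s,t$ within $\ell$ of $I$ with $|s-t|\le4\ell$. This has expectation at most $C(h^{-1}+\ell)/n$. The terms involving $w'$ contribute $O_p\{\ell/(n\sqrt h)\}$, which is smaller.

For the last claim, the Cauchy–Schwarz inequality handles $w'_t$, and the first claim handles the deterministic term in (3.8). What remains is at most
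$$
CL^RT^{-\beta}n^{-1}\sum_t\sum_{|j|,|k|\le\ell}|\widetilde W_{t-j}||e_{t-k}| .
$$
By (C5), (C7) and (3.5), its expectation is at most $CL^{R+2}MT^{-\beta}$. ∎

We shall use (3.10) as follows. Suppose that, given $\mathcal G$, the scalar or vector $Z_t$ is a function of $\epsilon_{t-\ell},\dots,\epsilon_{t+\ell}$. Suppose also that $E_{\mathcal G}|Z_t|^2\le\Lambda^2$ for all $t\in I$, with $\Lambda$ being $\mathcal G$-measurable. The conditional Chebyshev inequality then gives
$$
\sum_t\tilde w_t(Z_t-E_{\mathcal G}Z_t)=O_p(\Lambda T^{-1/3}),\tag{3.12}
$$
and the same holds with $w_t$ in place of $\tilde w_t$.

**Theorem 3.1.** Under (C1)–(C7),
$$
\hat{\mathbf g}_0-\mathcal K(g_0)=O_p(T^{-1/3}+L^{R+2}MT^{-\beta}).
$$
If (C9) also holds, then
$$
\sqrt{Th^2f(u,x)\kappa(u)}\,\{\hat{\mathbf g}_0-\mathcal K(g_0)\}\xrightarrow{D}N(\mathbf 0,\sigma^2\boldsymbol\Sigma).
$$
If $|\Phi(u,1)|$ is bounded away from zero, both statements hold for $\hat{\mathbf g}-\mathcal K(g)$.

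*Proof.* Put $\mathbf d=\hat{\boldsymbol\theta}-\boldsymbol\theta_0=\hat{\mathbf G}^{-1}n^{-1}\sum_t\mathbf z_t(\eta_t+r_t)$. Then
$$
\boldsymbol\upsilon^\top\{\hat{\mathbf g}_0-\mathcal K(g_0)\}=\boldsymbol\lambda^\top\mathbf d+O(\varrho)=\sum_tw_t\eta_t+O_p(\varrho).
$$
By (3.12), the sum is $O_p(T^{-1/3})$. This proves the rate.

Under (C9), $\varrho=o(T^{-1/3})$. By (3.3) and (3.12), $\sum_tw_t(\eta_t-\epsilon_t)=o_p(T^{-1/3})$. By (3.9), Lindeberg's theorem applies to $\sum_tw_t\epsilon_t$ conditionally on $\mathcal G$. Since $\|F\|^2-\kappa(u)\to0$, the Cramér–Wold device gives the normal limit.

Next, let $\boldsymbol\lambda'$ be $\mathcal G$-measurable with $|\boldsymbol\lambda'|=O_p(1)$. The weights $n^{-1}\mathbf z_t^\top\hat{\mathbf G}^{-1}\boldsymbol\lambda'$ have sum of squares $O_p(n^{-1})$. Given $\mathcal G$, the $\eta_t$ are centred and $2\ell$-dependent, with bounded variance. Therefore
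$$
\boldsymbol\lambda'^\top\mathbf d=O_p(\sqrt{\ell/n}+\varrho)=o_p(T^{-1/3})+O_p(\varrho).\tag{3.13}
$$
If $|\Phi(u,1)|\ge c$, then $|F(1)|\ge c$ by Lemma 3.2. Apply (3.13) to the vector with blocks $\mathbf 0$ and $\iint W\boldsymbol\pi/F(1)$. It shows that the second term of $\hat{\mathbf g}$ in (2.2) estimates $\mathcal K(g-g_0)$ with error $o_p(T^{-1/3})+O_p(\varrho)$. ∎

### 3.3 Asymptotic results on the refined estimator

The following is our main theorem.

**Theorem 3.2.** Under (C1)–(C9),
$$
\sqrt{Th^2f(u,x)\kappa(u)}\,\{\hat{\mathbf g}_0^*-\mathcal K(g_0)\}\xrightarrow{D}N(\mathbf 0,\mathcal I^{-1}\boldsymbol\Sigma).
$$
If $|\Phi(u,1)|$ is bounded away from zero, then also
$$
\sqrt{Th^2f(u,x)\kappa(u)}\,\{\hat{\mathbf g}^*-\mathcal K(g)\}\xrightarrow{D}N(\mathbf 0,\mathcal I^{-1}\boldsymbol\Sigma).\tag{3.14}
$$
In particular, for fixed $g$ and $\phi_1,\dots,\phi_p$ with $\Phi(u,1)\ne0$,
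$$
\sqrt{Th^2}\left[\hat{\mathbf g}^*-\begin{pmatrix}g\\ h\,\partial_ug\\ h\,\partial_xg\end{pmatrix}-\frac{\mu_2h^2}{2}\begin{pmatrix}\partial_u^2g+\partial_x^2g\\0\\0\end{pmatrix}\right]\xrightarrow{D}N\left(\mathbf 0,\ \frac{\boldsymbol\Sigma}{\mathcal I\{1+\sum_k\phi_k(u)^2\}f(u,x)}\right).
$$

*Proof.* Block averaging is an orthogonal projection, so
$$
\boldsymbol\lambda^\top(\hat{\boldsymbol\theta}^*-\boldsymbol\theta_0)=\boldsymbol\lambda^\top\mathbf d+\hat{\mathcal I}^{-1}\sum_t\tilde w_t\,\hat\psi(\eta_t+r_t-\mathbf z_t^\top\mathbf d).\tag{3.15}
$$
By (C9), $H\varrho=o(T^{-1/3})$. By $2\ell$-dependence, $E_{\mathcal G}|n^{-1}\sum_t\mathbf z_t\eta_t|^2\le C\ell D/n$. Lemma 3.4 then gives
$$
|\mathbf d|=O_p(\sqrt{\ell D/n}+\varrho)=\tilde O_p(T^{-1/3}),\qquad\max_t|\mathbf z_t^\top\mathbf d|=\tilde O_p(T^{-1/4}).
$$
By Taylor's formula and (3.10), the sum in (3.15) equals
$$
\Xi_1-\Xi_2+O_p(H\varrho)+\tilde O_p(T^{-1/2}),
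$$
where
$$
\Xi_1=\sum_t\tilde w_t\hat\psi(\eta_t),\qquad\Xi_2=\sum_t\tilde w_t\hat\psi'(\eta_t)\mathbf z_t^\top\mathbf d .
$$

(i) *The term $\Xi_2$.* Put $\iota_t=E_{\mathcal G}\hat\psi'(\eta_t)$, and let $\iota$ be its value at the first point of $I$. Apply (3.12) with $Z_t=\hat\psi'(\eta_t)\mathbf z_t$ and $\Lambda=CH\sqrt D$. It shows that replacing $\hat\psi'(\eta_t)$ by $\iota_t$ changes $\Xi_2$ by $\tilde O_p(T^{-7/12})$. By (3.3), $\max_t|\iota_t-\iota|=\tilde O(h)$. So replacing $\iota_t$ by $\iota$ changes it by $\tilde O_p(T^{-5/12})$.

Now $\sum_tw_t\mathbf z_t=\boldsymbol\lambda$, and
$$
\Big|\sum_t\bar w_t\mathbf z_t\Big|^2\le n\|\hat{\mathbf G}\|\sum_t\bar w_t^2=O_p(1).
$$
By (3.13), $\sum_t\tilde w_t\mathbf z_t^\top\mathbf d=\boldsymbol\lambda^\top\mathbf d+o_p(T^{-1/3})$. By (3.3), $|\iota-\int\hat\psi'q|\le CHL^{-1/(8p)}\to0$. Lemma 3.1 therefore gives $\iota/\hat{\mathcal I}\to1$ in probability. Since $\boldsymbol\lambda^\top\mathbf d=O_p(T^{-1/3})$,
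$$
\hat{\mathcal I}^{-1}\Xi_2=\boldsymbol\lambda^\top\mathbf d+o_p(T^{-1/3}).
$$

(ii) *The term $\Xi_1$.* The $\tilde w_t$ sum to zero on each block. By (3.3), $E_{\mathcal G}\hat\psi(\eta_t)$ varies by $\tilde O(T^{-1/2})$ on a block. Hence $\sum_t\tilde w_tE_{\mathcal G}\hat\psi(\eta_t)=\tilde O_p(T^{-1/2})$.

Apply (3.12) with $Z_t=\hat\psi(\eta_t)-\psi_0(\epsilon_t)$ and
$$
\Lambda=CHL^{-1/(8p)}+\Big\{\int(\hat\psi-\psi_0)^2q\Big\}^{1/2}=o_p(1).
$$
As $E\psi_0(\epsilon_t)=0$, we get $\Xi_1=\sum_t\tilde w_t\psi_0(\epsilon_t)+o_p(T^{-1/3})$. By (3.9), $\sum_t\bar w_t\psi_0(\epsilon_t)=O_p(n^{-1/2})$.

Substituting (i) and (ii) in (3.15) yields
$$
\boldsymbol\upsilon^\top\{\hat{\mathbf g}^*_0-\mathcal K(g_0)\}=\mathcal I^{-1}\sum_tw_t\psi_0(\epsilon_t)+o_p(T^{-1/3}).
$$
The conditional Lindeberg theorem and (3.9) give the first statement. The second term of (2.2) was treated in Theorem 3.1, which gives (3.14). The last statement follows from (2.1). ∎

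**Remark 3.3.** The ratio of this covariance to that of Li and Li (2020) is $1/\{\sigma^2\mathcal I\kappa(u)\}$. We have $\kappa(u)\ge1$. We also have $\sigma^2\mathcal I\ge1$, with equality only for Gaussian innovations.

### 3.4 Optimality of the variance and of the conditions

We first show that no estimator with the centring $\mathcal K(g)$ has a smaller variance. Fix a twice continuously differentiable $g$. Let $\mathcal N_T(A)$ be the set of functions $g'$ that satisfy (C3) with constant $A$ and $\|g'-g\|_\infty\le AT^{-1/3}$.

**Theorem 3.3.** Assume (C1), (C2), (C4)–(C6) and (C8), with $\phi_1,\dots,\phi_p$ fixed. Let $\boldsymbol\upsilon\ne\mathbf0$, and let $\mathcal L(y)\ge0$ be a bounded, continuous, nondecreasing function of $|y|$. Every sequence of estimators $\hat\vartheta$, even one that uses the $\phi_k$, the density $q$ and the initial vector, satisfies
$$
\lim_{A\to\infty}\liminf_{T\to\infty}\sup_{g'\in\mathcal N_T(A)}E_{g'}\mathcal L\Big(\sqrt{Th^2f(u,x)\kappa(u)}\,\{\hat\vartheta-\boldsymbol\upsilon^\top\mathcal K(g')\}\Big)\ge E\mathcal L(Z),
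$$
where $Z\sim N(0,\boldsymbol\upsilon^\top\boldsymbol\Sigma\boldsymbol\upsilon/\mathcal I)$. Under the conditions of (3.14), $\boldsymbol\upsilon^\top\hat{\mathbf g}^*$ attains equality.

*Proof.* Let $\Omega\neq0$ be smooth with compact support, and put
$$
g^{(s)}(v,y)=g(v,y)+s(nh)^{-1/2}\,\Omega\big((v-u)/h,(y-x)/h\big).
$$
Any finite set of these functions lies in $\mathcal N_T(A)$ for a sufficiently large $A$ that does not depend on $T$. Also,
$$
\boldsymbol\upsilon^\top\{\mathcal K(g^{(s)})-\mathcal K(g)\}=s(nh)^{-1/2}\iint\Omega W .
$$
Put $\Omega_t=\Omega(\tau_t,(X_t-x)/h)$ and $d_t=(nh)^{-1/2}\Phi(t/T,B)\Omega_t$. Given the regressors and the initial vector, the log likelihood ratio of $g^{(s)}$ to $g$ is $\sum_t\log\{q(\epsilon_t-sd_t)/q(\epsilon_t)\}$.

By (C1) and (C2), $(nh)^{-1}\sum_t\Omega_t^2$ has mean tending to $f(u,x)\iint\Omega^2$ and variance $O\{1/(nh^2)\}=o(1)$. For $j\ne k$, $(nh)^{-1}\sum_tE|\Omega_{t-j}\Omega_{t-k}|=O(h)$. Thus $\max_t|d_t|\to0$, and
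$$
\sum_td_t^2\to d^2:=f(u,x)\kappa(u)\iint\Omega^2\quad\text{in probability}.
$$
Under these two conditions and (C8), the log likelihood ratio equals $sZ_T-s^2\mathcal Id^2/2+o_p(1)$, with $Z_T\xrightarrow{D}N(0,\mathcal Id^2)$ (Hájek and Šidák, 1967, Section VI.2).

For such a family, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states the following. For any estimator of $as$, the supremum over finite sets of values $s$ of the lower limit of the maximal risk is at least the risk of a $N(0,a^2/(\mathcal Id^2))$ error. Here $a=\{f(u,x)\kappa(u)\}^{1/2}\iint\Omega W$. Letting $\Omega\to W$ in $L^2$ gives the bound.

Equality holds for $\boldsymbol\upsilon^\top\hat{\mathbf g}^*$ because (3.14) is valid along every sequence of functions satisfying (C3). ∎

We now turn to the conditions on $M$ and $\Phi(u,1)$. Fix a design satisfying (C1) and (C2), a kernel and bandwidth satisfying (C4), standard normal innovations and $A\ge2$. Let $\mathcal P(M)$ be the class of models (1.1) that satisfy (C3), (C5), (C6), $|\Phi(u,1)|\ge1/2$ and $\max_{t\le T}Ee_t^2\le M^2$. We call $r_T$ the minimax rate if some estimator of $g(u,x)$ has error $O_p(r_T)$ uniformly over the class, and none has error $o_p(r_T)$ uniformly.

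**Theorem 3.4.** Let $\beta>1$ and $M\ge1$.

(i) There is an estimator satisfying (3.14) along every sequence of models in $\mathcal P(M)$ if and only if $M=o(T^{\beta-1/3})$.

(ii) For $\mu\ge0$, the minimax rate over $\mathcal P(T^\mu)$ is $T^{-\min\{1/3,(\beta-\mu)_+\}}$.

(iii) Let the $\phi_k$ be fixed and known, with (C6) and $\Phi(u,1)=0$. Then no estimator of $g(u,x)$ has error $o_p(T^{-2/7})$ uniformly over (C3). In particular, (3.14) cannot hold uniformly.

*Proof.* Suppose first that $M\ge2\sqrt T$. We construct two models that cannot be told apart. For a small constant $c_0>0$, put
$$
b=c_0T^{-\beta},\qquad\rho=1-2b,\qquad y_0=\min(M/2,T^\beta),\qquad\vartheta=\frac{by_0}{2\rho}.
$$
Take $\phi_2=\dots=\phi_p=0$ and
$$
\begin{aligned}
&\text{model 0:}&&g=0,&&\phi_1(v)=-\rho,&&e_0=y_0;\\
&\text{model 1:}&&g(v,y)=\vartheta\rho^{Tv},&&\phi_1(v)=-\rho+b\cos(\pi Tv),&&e_0=y_0-\vartheta.
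\end{aligned}
$$
For small $c_0$, (C6) holds. Since $\vartheta\le c_0$ and $T\log\rho\to0$, (C3) holds, and $g=\vartheta\{1+o(1)\}$ uniformly in model 1. In both models $-1<\phi_1<0$, so $\Phi(u,1)>1$ and $Ee_t^2\le y_0^2+T\le M^2$. Thus both belong to $\mathcal P(M)$.

Set $Y_0=y_0$. The conditional means of $Y_t$ given the past differ between the two models by
$$
2\vartheta\rho^t+b(-1)^t(Y_{t-1}-\vartheta\rho^{t-1}).
$$
Under model 0, $Y_{t-1}=y_0(-\rho)^{t-1}+Y'_{t-1}$, where $Y'_{t-1}$ has mean zero and variance at most $T$. Since $by_0=2\vartheta\rho$, the difference reduces to $b(-1)^t(Y'_{t-1}-\vartheta\rho^{t-1})$. The Kullback–Leibler divergence is therefore at most $b^2T(T+1)/2$, which tends to zero.

So the total variation distance between the two laws tends to zero. On the other hand, the values $g(u,x)$ differ by at least
$$
c\min(1,MT^{-\beta}),\tag{3.16}
$$
and so do the first coordinates of $\mathcal K(g)$.

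(i) Sufficiency is Theorem 3.2 together with Remark 3.1. Conversely, suppose that $M\ge cT^{\beta-1/3}$ along a subsequence. Then eventually $M\ge2\sqrt T$, and (3.16) is at least $cT^{-1/3}$. Consider the event that the first coordinate of the estimator lies below the midpoint of the two targets. If (3.14) held in both models, this event would eventually have probability at least $1/2+c$ under model 0 and at most $1/2-c$ under model 1. This contradicts the convergence in total variation.

(ii) For $\mu<\beta$, the upper bound follows from Theorem 3.1 with $L=1$ and $\gamma$ small enough for (C7), because the first coordinate of $\mathcal K(g)$ is $g(u,x)+O(h^2)$ uniformly. For $\mu\ge\beta$, use the estimator 0.

If $\mu>\beta-1/3$, the lower bound is (3.16). Otherwise, let $\varphi$ be smooth and compactly supported with $\varphi(0)=1$. Take all $\phi_k=0$, and compare $g=0$ with $c_0h^2\varphi((v-u)/h)\varphi((y-x)/h)$. The divergence is at most $Cc_0^2Th^6\le Cc_0^2$. For small $c_0$, the total variation distance is at most $1/2$, while the targets differ by $c_0h^2\asymp T^{-1/3}$.

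(iii) Put $b=T^{-1/7}$, and compare $g=0$ with $g_T(v)=c_0b^2\varphi((v-u)/b)$. Since $|\Phi(v,1)|\le C|v-u|$,
$$
|\Phi(t/T,B)g_T(t/T)|\le Cc_0(b^3+b/T),
$$
and the left side vanishes for all but $O(Tb)$ values of $t$. The divergence is at most $Cc_0^2Tb^7=Cc_0^2$. For small $c_0$, the total variation distance is at most $1/2$, while the targets differ by $c_0T^{-2/7}$. ∎

## 4 Numerical illustrations

The values in this section are computed from the asymptotic formulas. They are not simulation results.

**Example 1.** Li and Li (2020) consider three error models:

- (a) $\phi_1(u)=-0.1+0.6\sin(2\pi u)$;
- (b) $\phi_1(u)=3(u-0.4)^2-0.6$ and $\phi_2(u)=0.3$;
- (c) $\phi_1(u)=5(u-0.5)^2-0.6$ and $\phi_2(u)=-\cos^2(\pi u)$.

The table gives the ratio of our asymptotic variance to theirs for Gaussian innovations. For Laplace innovations $\sigma^2\mathcal I=2$, and every entry is halved.

| Model | $u=0.2$ | $u=0.5$ | $u=0.75$ |
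|---|---|---|---|
| (a) | 0.819 | 0.990 | 0.671 |
| (b) | 0.757 | 0.707 | 0.874 |
| (c) | 0.689 | 0.735 | 0.750 |

**Example 2.** We bound $M$ in three unstable cases, assuming that the initial vector has bounded second moments.

First, let the $\phi_k$ be fixed. Suppose that, for every $v$, $\Phi(v,\cdot)$ has no root inside the unit disc and only simple roots on the circle. Near any time point, the spectral projections give a change of basis that is Lipschitz in $v$. It splits the companion matrix into scalars of modulus at most one and a block that is a contraction in a fixed norm. Each successive change of basis costs a factor $1+O(1/T)$. By compactness, all products of consecutive companion matrices are bounded, so $M=O(\sqrt T)$. This is below the threshold for every $\beta\ge1$. It covers model (c), whose roots lie on the circle at $u=0$ and $u=1$.

Second, take constant coefficients with no root inside the disc and unit roots of multiplicity at most $m$. Then $M=O(T^{m-1/2})$. The procedure with $\beta=2$ thus covers double unit roots.

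Third, if $p=1$ and $|\phi_1|\le1+b\log T/T$, then $M=O(T^{b+1/2})$. For $\beta=2$, such mildly explosive errors are covered whenever $b<7/6$.

## 5 Conclusion

In model (1.1), the regression function can be estimated with the usual local linear bias and the optimal variance factor $1/\{\mathcal I\kappa(u)\}$, without stability of the errors. For $\beta>1$, this is possible uniformly exactly when the errors are of size $o(T^{\beta-1/3})$, provided that $\Phi(u,1)$ stays away from zero. A root at one affects only the average of $g$ over the regressor.

The threshold is sharp in the minimax sense for $g$ itself. We have not shown that it is sharp for the centred function $g_0$. The tuning constants were chosen to simplify the proofs, and their choice in finite samples remains to be studied. It would also be of interest to allow feedback from past errors to the regressor, which our analysis of the two-sided filter excludes.
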